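\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MP}{\hat{\mathcal{M}}_{\mathcal{P}}}
\newcommand{\eps}{\varepsilon}

\title{Discrete Invariance and Controller-Independent Stability\\ for Walking of 3D Point-Foot Bipeds}
\author{Claude}
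\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 3D biped with passive point feet has three unactuated degrees of freedom, and the stability of its gaits is normally decided numerically. Razavi, Bloch, Chevallereau and Grizzle sought a low-dimensional submanifold of the switching surface whose invariance leads to stable walking. This paper determines when ending every step on a submanifold forces stability, whichever controller is used to do so. We study the full rigid-body model, with actuated joints, plastic impacts and a friction cone, near a periodic gait that satisfies a rank condition at one configuration. This condition is shown to hold everywhere, for every mass distribution with nonplanar links, if the hips are spherical, and generically for the 9-DOF biped of those authors. We prove that the balance of vertical angular momentum is the only restriction on the Poincar\'e maps that event-based controllers can produce. Hence, apart from one degenerate case, a submanifold forces exponential stability if and only if it is a curve satisfying one explicit inequality. In particular, every such gait that lands with its center of mass at least as close to the new foot as to the old one can be locally stabilized without changing the step vector, the step time or the touchdown posture. Finally, for each nonsingular touchdown posture and almost every mass distribution, we prove that periodic gaits exist whenever the posture admits a feasible impact and passes a static balance test. This last result imposes no torque bound, and it needs neither short steps nor light legs.
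\end{abstract}

\section{Introduction}

For a planar biped with one passive degree of freedom, the stability of a gait produced by virtual constraints can be read off from the state at touchdown \cite{book,chapter}. In three dimensions the same orbit may be stable or unstable, depending on the outputs that are regulated \cite{CGS}. Controllers are therefore found by linearizing the Poincar\'e map numerically \cite{CGS,SGC}, by optimization \cite{HBG}, or by moving the footholds as prescribed by a pendulum approximation \cite{XA,GG}. Theorems on full-order models usually take the stability of a reduced return map as a hypothesis \cite{MG,Colombo}.

Razavi et al.\ \cite{source} proposed to impose invariance only at the impacts, and looked for a submanifold of the switching surface whose invariance yields stable walking. For the 3D Linear Inverted Pendulum (LIP) they proved self-synchronization when the steps are wider than they are long. For a 9-DOF biped they introduced a four-dimensional submanifold $\MP$ and observed stability in simulation under one controller. Later work developed this approach using symmetry \cite{sym} and, numerically, using vertical motion of the center of mass \cite{selfstab}. To our knowledge, it has remained open which submanifolds, if any, guarantee the stability of a full-order 3D biped by themselves.

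The present paper answers this question. Let $\ell$ and $\ell^+$ be the vertical angular momenta about the stance foot just before and just after impact, both regarded as functions of the touchdown state. Every Poincar\'e map satisfies $\ell\circ P=\ell^+$. We show that near a gait which satisfies a rank condition at one configuration, \emph{every} smooth map that fixes the touchdown state and has this property is a Poincar\'e map. The rank condition holds for all gaits of all bipeds with spherical hips and nonplanar links. Outside one degenerate case, it follows that steps cannot all be made to end at one point, that ending them on a submanifold of dimension two or more never guarantees stability, and that ending them on a curve determines $P$ completely. The simplest such curve leaves only the yaw rate free. Its multiplier is $-\lambda$, where
\begin{equation}\label{eq:lambda}
\lambda=1-\frac{m\,r_F\cdot c}{I_z}.
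\end{equation}
Here $m$ is the total mass, $r_F$ and $c$ are the positions of the landing foot and the center of mass relative to the stance foot, and $I_z$ is the moment of inertia about the vertical through the stance foot, all at touchdown. The degenerate case is $\lambda=0$. We also obtain an exact test for exponential stabilizability that involves only the touchdown state, and an existence theorem for gaits of finite step length when torques are not bounded.

The tools have known origins. Transfer of angular momentum at impact is the basis of the planar theory \cite{book}. The nonholonomy of angular momentum is the falling cat effect \cite{Montgomery}, whose role in walking is discussed in \cite{Wieber}. The second-order argument in Lemma~\ref{lem:steer} follows the proof of the Goh condition in \cite[Ch.~20]{AS}. Two-step deadbeat control was studied for a spring-mass hopper in \cite{Carver}.

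Section~\ref{sec:model} describes the model and derives (\ref{eq:lambda}). Section~\ref{sec:rank} introduces two rank conditions and verifies them. Section~\ref{sec:main} characterizes the achievable Poincar\'e maps and the submanifolds that force stability. Section~\ref{sec:exist} proves the existence of gaits, and Section~\ref{sec:concl} concludes.

\section{Discrete Invariance and Vertical Angular Momentum}\label{sec:model}

\subsection{Configuration}

A \emph{biped} is a left--right symmetric tree of rigid links, connected by actuated revolute or spherical joints, with two legs that are attached to a torso and end in point feet. The mass of each link is positive and is not contained in a plane. It is otherwise arbitrary.

We place the stance foot at the origin and let $e_3$ point upward. The configuration space is $\cQ=SO(3)\times\mathcal J$, where $\mathcal J$ is the space of joint positions, or \emph{shapes}. We write $r$ for the position of a material point, $c$ for the center of mass, $r_F$ for the swing foot, and $z_F=r_F\cdot e_3$.

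Fix a symmetric open set of permitted shapes, on which $r_F\ne0$. This set may encode joint limits and self-collision. Fix also a symmetric finite set of \emph{markers} on the links, other than the feet, such that the robot lies in the convex hull of the markers and the feet. A configuration is \emph{allowed} if its shape is permitted and all markers are strictly above the ground. An allowed configuration with $z_F\ge0$ has $c\cdot e_3>0$.

\subsection{Equations of Motion}

Identify $X\in T_q\cQ$ with the velocity field that it induces on the robot, and define
\[
A(X)=\int r\times X\,dm .
\]
Then $\sigma=A(\dot q)$ is the angular momentum about the stance foot. Since all joints are actuated, a curve $q(t)$ solves the Euler--Lagrange equations for some torque if and only if
\begin{equation}\label{eq:mom}
\dot\sigma=-mg\,c\times e_3 .
\end{equation}
Solutions are taken to be $C^1$ and piecewise smooth. The ground force is $m(\ddot c+ge_3)$. It is required to lie in an open friction cone $\cK$ about $e_3$, with any positive friction coefficient.

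Impacts follow the rigid plastic model \cite{HM,book}, in which an impulse at the landing foot brings that foot to rest. The reset map $\Delta$ applies this impulse, moves the origin to the new foot, exchanges the legs and reflects in a fixed vertical plane. It is smooth, and linear in the velocity. The \emph{switching surface} $\cS$ consists of the states with a feasible impact. That is, the configuration is allowed, $z_F=0$, $\dot z_F<0$, the impulse lies in $\cK$, and the former stance foot leaves with positive vertical velocity. We write $\hat\cS$ for the quotient of $\cS$ by rotations about the vertical.

\begin{definition}
(Step and Gait) Let $x,x'\in\cS$. A \emph{step} from $\Delta(x)$ to $x'$ is a solution on an interval $[0,T]$ with these end states, whose configurations are allowed, whose ground force lies in $\cK$ (including one-sided limits), and for which $z_F>0$ on $(0,T)$. A \emph{gait} with \emph{touchdown state} $x^*$ is a step from $\Delta(x^*)$ to $x^*$.
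\end{definition}

Motions that are periodic only up to a yaw angle $\psi$ are covered as well. Since $\Delta$ reverses yaw rotations, such a step becomes a gait when it is rotated by $-\psi/2$.

\begin{lemma}\label{lem:ell}
Let $\ell=\sigma\cdot e_3$ and $\ell^+=\ell\circ\Delta$. Then
\begin{equation}\label{eq:ellplus}
\ell^+=-\ell+m\,e_3\cdot(r_F\times\dot c),
\end{equation}
and every step from $\Delta(x)$ to $x'$ satisfies $\ell(x')=\ell^+(x)$.
\end{lemma}

\begin{proof}
The impulse preserves the angular momentum about the landing foot, which is $\sigma-m\,r_F\times\dot c$. The reflection changes the sign of its vertical component. This gives (\ref{eq:ellplus}). By (\ref{eq:mom}), $\ell$ is constant during a step.
\end{proof}

\subsection{Spin Lines}

\begin{definition}
(Spin Line) Let $\xi=e_3\times r$ be the rigid rotation about the vertical through the stance foot. The \emph{spin line} through $x_0=(q,\dot q)\in\cS$ consists of the states $x_\omega=(q,\dot q+\omega\xi)$ that belong to $\cS$.
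\end{definition}

Along a spin line only the yaw rate varies.

\begin{proposition}\label{prop:spin}
Let $\lambda$ be given by (\ref{eq:lambda}). Whatever torques are used, a step from $\Delta(x_\omega)$ that ends at $x_{\omega'}$, or at a yaw rotation of it, satisfies
\[
\omega'=-\lambda\omega+\frac{\ell^+(x_0)-\ell(x_0)}{I_z}.
\]
If $|c-r_F|\le|c|$, then $|\lambda|<1$.
\end{proposition}

\begin{proof}
Adding $\omega\xi$ to the velocity adds $I_z\omega$ to $\ell$ and $\omega\,e_3\times c$ to $\dot c$. Since $r_F$ is horizontal, $r_F\times(e_3\times c)=(r_F\cdot c)\,e_3$. By (\ref{eq:ellplus}),
\begin{equation}\label{eq:spin}
\ell(x_\omega)=\ell(x_0)+I_z\omega,\qquad \ell^+(x_\omega)=\ell^+(x_0)-\lambda I_z\omega .
\end{equation}
The first claim now follows from Lemma~\ref{lem:ell}.

The inequality $|c-r_F|\le|c|$ says that $r_F\cdot c\ge|r_F|^2/2>0$. If $c_h$ is the horizontal part of $c$, the parallel axis theorem gives
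\[
I_z>m|c_h|^2\ge m\frac{(r_F\cdot c)^2}{|r_F|^2}\ge\frac m2\,r_F\cdot c .
\]
Therefore $0<m\,r_F\cdot c/I_z<2$.
\end{proof}

\begin{remark}
Suppose that $c$ lies above the midpoint of the feet, as it does in the synchronized LIP gait of \cite{source}. If $I_c$ is the moment of inertia about the vertical through $c$, then
\[
\lambda=\frac{I_c-m|c_h|^2}{I_c+m|c_h|^2}.
\]
The ratio of step width to step length does not appear. A point mass has $I_c=0$ and is neutral, while any positive $I_c$ gives a contraction.
\end{remark}

Proposition~\ref{prop:spin} is useful only if the robot can land on a spin line. This requires control of its tilt and tilt rates, which are unactuated. The next two sections show that it can be done.

\section{The Rank Conditions}\label{sec:rank}

Let $\cH=\ker A$ be the space of velocities with zero angular momentum, and let $\cD=\cH\cap\ker dc$ consist of those that also keep the center of mass still. Define the $\R^3$-valued 2-form
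\[
\beta(X,Y)=\int X\times Y\,dm .
\]

\begin{definition}
A configuration satisfies (R1) if the values of $\beta$ on $\cH\times\cH$ span $\R^3$. It satisfies (R2) if $(dc,A):T_q\cQ\to\R^6$ is onto and the values of $\beta$ on $\cD\times\cD$ span $\R^3$.
\end{definition}

Both conditions are open and depend only on the shape, and (R2) implies (R1). Since $A=\int r\times dr\,dm$, we have $dA=2\beta$. Hence $A([X,Y])=-2\beta(X,Y)$ for vector fields $X,Y$ in $\cH$. It follows that
\begin{equation}\label{eq:brackets}
\text{(R1)}\ \Rightarrow\ \cH+[\cH,\cH]=T\cQ,\qquad
\text{(R2)}\ \Rightarrow\ \cD+[\cD,\cD]=\ker dc .
\end{equation}

\begin{proposition}\label{prop:hips}
If both hips are spherical joints, then (R1) holds at every configuration and for every mass distribution.
\end{proposition}

\begin{proof}
Fix a unit vector $w$. We must show that $w\cdot\beta$ does not vanish on $\cH$. Let $\bar X$ denote the pointwise projection of a velocity field $X$ onto the plane $w^\perp$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(dm)$,
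\begin{equation}\label{eq:wbeta}
w\cdot\beta(X,Y)=\langle w\times\bar X,\bar Y\rangle .
\end{equation}

\textit{Step 1.} Lock all joints except the hips. The robot becomes a chain of three rigid parts, namely the stance leg, the trunk and the swing leg. Their angular velocities $\omega_1,\omega_2,\omega_3$ are arbitrary. Write $r=\rho_1+\rho_2+\rho_3$, where $\rho_k$ is the displacement within part $k$ along the chain from the foot to the material point. Then $X=\sum_k\omega_k\times\rho_k$.

Let $E$ be the six-dimensional space of these fields for which all $\omega_k$ are perpendicular to $w$. For $X\in E$,
\[
\bar X=\sum_k(w\cdot\rho_k)\,\omega_k\times w .
\]
On part $k$ this equals $(w\cdot r)\,\omega_k\times w$ plus a constant. Because no part is planar, $X\mapsto\bar X$ is injective from $E$ into $L^2(dm)$. Replacing each $\omega_k$ by $w\times\omega_k$ replaces $\bar X$ by $w\times\bar X$. So the image $\bar E$ is invariant under $w\times{}$, and by (\ref{eq:wbeta}) the form $w\cdot\beta$ is nondegenerate on $E$.

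\textit{Step 2.} The rigid rotation $w\times r$ does not belong to $\bar E$. Indeed, on each part its linear part has rank two, whereas that of a field in $\bar E$ has rank at most one. Choose $X_0\in E$ such that $\bar X_0$ is the orthogonal projection of $w\times r$ onto $\bar E$, and put $Z=w\times r-X_0$. Then $\bar Z$ is nonzero and orthogonal to $\bar E$. By (\ref{eq:wbeta}), $w\cdot\beta(X,Z)=0$ for all $X\in E$. Moreover,
\[
w\cdot A(Z)=\langle w\times r,\bar Z\rangle=\langle\bar Z,\bar Z\rangle>0,
\]
so $Z\notin\cH$.

\textit{Step 3.} The space $\cH\cap(E\oplus\R Z)$ has dimension at least $7-3=4$. By Step 2, projection along $Z$ maps it injectively into $E$ and preserves $w\cdot\beta$. A nondegenerate 2-form on a six-dimensional space cannot vanish on a subspace of dimension four.
\end{proof}

For other hip designs we have a generic statement. Call a leg \emph{nonsingular} if its joints can move the foot in all three directions relative to the torso. For the 9-DOF biped of \cite{source}, this holds when the knee is neither straight nor fully folded and the foot is not in the plane of the two hip axes. By the \emph{inertial parameters} we mean the masses and the first and second moments of the links, subject to left--right symmetry.

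\begin{proposition}\label{prop:generic}
Suppose that both legs are nonsingular at $q$. Then (R2) holds at $q$ for all inertial parameters outside a proper algebraic set. For each such choice of parameters, (R2) fails only on the zero set of a nonzero analytic function of the shape.
\end{proposition}

\begin{proof}
Condition (R2) is equivalent to linear independence of the three 8-forms
\[
d(mc_1)\wedge d(mc_2)\wedge d(mc_3)\wedge A_1\wedge A_2\wedge A_3\wedge\beta_k,\qquad k=1,2,3 .
\]
Their Gram determinant is analytic in $q$ and polynomial in the inertial parameters. It suffices to find one parameter value, not necessarily physical, for which it is nonzero at $q$.

Keep the mass of the torso, put a point mass $\eps$ at each foot, and remove all other mass. Since the legs are nonsingular, the linear and angular velocity $V\in\R^6$ of the torso and the velocity $y$ of the swing foot can be assigned independently. We have
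\[
(d(mc),A)=MV+\eps\,(y,\ r_F\times y),
\]
where $M$ is invertible and independent of $\eps$. This map is onto. On its kernel $y$ is arbitrary and $V=O(\eps|y|)$. Hence $\beta=\eps\,y\times y'+O(\eps^2|y||y'|)$ on $\cD\times\cD$, and these values span $\R^3$ for small $\eps>0$.
\end{proof}

\section{Restricted Invariance and Stability}\label{sec:main}

Throughout this section we fix a gait of duration $T$, with touchdown state $x^*$, that \emph{passes through at least one configuration satisfying (R1)}. With spherical hips this is no restriction. For the 9-DOF biped with generic inertial parameters, it excludes only gaits that lie entirely in a proper analytic set of shapes. The number $\lambda$ is evaluated at $x^*$.

\subsection{The States Reachable in One Step}

By (\ref{eq:spin}), $d\ell\ne0$ on $\cS$. So the pairs $(x,x')\in\cS\times\cS$ with $\ell(x')=\ell^+(x)$ form a manifold. Let $\delta$ be local coordinates on it, centered at $(x^*,x^*)$.

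\begin{lemma}\label{lem:steer}
\begin{enumerate}[(a)]
\item For all small $\delta$ there is a step of duration $T$ from $\Delta(x)$ to $x'$. Its state and torque depend continuously on $\delta$, and differ from those of the gait by $O(|\delta|^{1/2})$, uniformly in time.
\item There are also families of such steps that are smooth in $\delta$, and whose member at $\delta=0$ is a gait arbitrarily close to the given one in state and torque. They are smooth in time if the given gait is.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu\in\R^n$ be the vector of joint velocities, and let $X_i$ be the vector field in $\cH$ whose joint velocity is the $i$th unit vector. Let $X_0(q,\sigma)$ be the rigid rotation about the foot that has angular momentum $\sigma$. The state $(q,\dot q)$ is equivalent to $(q,\sigma,\nu)$, and the solutions are those of
\begin{equation}\label{eq:sys}
\dot q=X_0(q,\sigma)+\sum_{i=1}^n\nu_iX_i(q),\qquad \dot\sigma=-mg\,c\times e_3,
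\end{equation}
with $\nu(t)$ as input. Let $\nu^*$ be the input of the gait. Let $\phi_t$ be the corresponding flow on the level set $\mathcal N=\{\ell=\ell(x^*)\}$, which we identify with $\cQ\times\R^2$.

Take coordinates $y$ on $\mathcal N$ centered at the initial point of the gait, and put $Y_i(t,\cdot)=\phi_t^*X_i$. Under the input $\nu^*+v$, with $v\in C_c^\infty((0,T),\R^n)$, the point $y=\phi_t^{-1}(q,\sigma)$ obeys $\dot y=\sum_iv_iY_i(t,y)$. If $y(0)=0$, then
\[
y(T)=Lv+\Gamma(v)+O(\|v\|_{L^1}^3),
\]
where
\begin{align*}
Lv&=\sum_i\int_0^Tv_i(t)\,Y_i(t,0)\,dt,\\
\Gamma(v)&=\sum_{i,j}\int_0^T\!\!\int_0^t v_i(s)\,v_j(t)\,D_yY_j(t,0)\,Y_i(s,0)\,ds\,dt .
\end{align*}
The image of $L$ is the span of the vectors $Y_i(t,0)$.

\textit{Step 1.} We claim that the vectors $Y_i(t,0)$ and $[Y_i,Y_j](t,0)$, for $0<t<T$, span $T_0\mathcal N$. Suppose that a covector annihilates them. Transport it along the gait to $(p_q(t),p_\sigma(t))$, where $p_\sigma$ is a horizontal vector. Then $p_q$ annihilates every $X_i$ and $[X_i,X_j]$ with $i,j\ge1$. By (\ref{eq:brackets}), $p_q=0$ on a time interval on which (R1) holds. There the adjoint equation of (\ref{eq:sys}) for $p_q$ reduces to
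\[
(e_3\times p_\sigma)\cdot dc(X)=0\quad\text{for all }X\in T_q\cQ .
\]
Rigid rotations produce every value of $dc(X)$ that is perpendicular to $c$. Thus the horizontal vector $e_3\times p_\sigma$ is parallel to $c$. Since $c\cdot e_3>0$, we get $p_\sigma=0$, and the covector is zero.

\textit{Step 2.} Let $\pi$ be the projection onto the cokernel of $L$, and let $k$ be the dimension of this cokernel. Fix a finite-dimensional space $W$ of inputs that $L$ maps isomorphically onto its image. By Step 1 the cokernel has a basis
\[
b_a=\pi[Y_{i_a},Y_{j_a}](t_a,0),\qquad a=1,\dots,k,
\]
and by continuity the times $t_a\in(0,T)$ may be taken distinct.

Choose $\gamma_1,\gamma_2\in C_c^\infty(0,1)$ with $\int\gamma_1\gamma_2'=1$. For small $h>0$, let $v_a^+$ be the input whose components $i_a$ and $j_a$ are
\[
h^{-1}\gamma_1'\big((t-t_a)/h\big)\quad\text{and}\quad h^{-1}\gamma_2'\big((t-t_a)/h\big),
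\]
the other components being zero. Let $v_a^-$ be the same input, shifted earlier by $h$, with the sign of component $j_a$ reversed. These $2k$ inputs have zero mean, bounded $L^1$ norm, and supports in disjoint intervals of length $h$.

Freezing the kernels of $L$ and $\Gamma$ on these intervals causes errors of order $h$. This gives
\[
Lv_a^\pm=O(h),\qquad \Gamma(v_a^\pm)=\pm[Y_{i_a},Y_{j_a}](t_a,0)+O(h),
\]
and shows that the cross terms of $\Gamma$ between different inputs are $O(h)$. Subtract from each $v_a^\pm$ an element of $W$ of size $O(h)$, so that $Lv_a^\pm=0$. The estimates persist, because $\Gamma$ is a bounded quadratic map on $L^1$.

For $\alpha\in\R^k$ put $v(\alpha)=\sum_a(\alpha_av_a^++v_a^-)$. Then $Lv(\alpha)=0$ and
\[
\pi\Gamma(v(\alpha))=\sum_a(\alpha_a^2-1)\,b_a+O(h),
\]
where the error is a quadratic polynomial in $\alpha$ with coefficients of order $h$. Fix $h$ so small that this map has a nondegenerate zero $\alpha^*$ near $(1,\dots,1)$. If $k=0$, we simply have $v(\alpha)=0$.

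\textit{Step 3.} Start at $\Delta(x)$ and apply the input $\nu^*+\nu_\delta+v$. Here $\nu_\delta$ is affine in $t$, and is chosen so that the joint velocities are those of $\Delta(x)$ at time $0$ and those of $x'$ at time $T$. Let $G(v,\delta)$ be the value of $(q,\sigma_1,\sigma_2)$ at time $T$ minus its value at $x'$, in the coordinates $y\circ\phi_T^{-1}$. The third component of $\sigma$ is correct automatically. So the solution ends at $x'$ exactly when $G=0$.

For $v$ in a fixed finite-dimensional space, $G$ is smooth, and for some matrix $C$,
\[
G(v,\delta)=Lv+\Gamma(v)+C\delta+O(|v|^3+|v||\delta|+|\delta|^2).
\]
Since $Lv(\alpha)=0$, the map $\eps^{-2}G(\eps v(\alpha)+\eps^2w,\ \eps^2\eta)$, with $w\in W$, extends smoothly to $\eps=0$. Its value there is
\[
Lw+\Gamma(v(\alpha))+C\eta .
\]
At $\eta=0$ this has a zero $(\alpha^*,w^*)$, and by Step 2 its derivative in $(\alpha,w)$ is invertible at that zero. The implicit function theorem gives smooth solutions $\alpha(\eps,\eta)$, $w(\eps,\eta)$ for $|\eps|,|\eta|\le\rho$, with some $\rho>0$.

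For (a), take $\eps=(|\delta|/\rho)^{1/2}$ and $\eta=\delta/\eps^2$, with $v=0$ at $\delta=0$. For (b), fix a small $\eps>0$ and take $\eta=\delta/\eps^2$ for $|\delta|<\rho\eps^2$. In both cases the input differs from $\nu^*$ by $O(\eps)$ in $C^1$. Hence the state, torque and ground force are within $O(\eps)$ of those of the gait. Finally, $z_F$ vanishes at both ends, and $\dot z_F(0)>0>\dot z_F(T)$ on the gait. So for small $\eps$ these solutions are steps.
\end{proof}

\subsection{Submanifolds That Force Stability}

Let $\cX$ denote either $\cS$ or $\hat\cS$. Stability in $\cS$ includes the heading. Stability in $\hat\cS$, which is the setting of \cite{source}, ignores it. The functions $\ell$ and $\ell^+$ are defined on both.

\begin{definition}
A \emph{controller} assigns to each $x$ near $x^*$ a step starting at $\Delta(x)$. The step depends continuously on $x$ and is the given gait when $x=x^*$. Its final state $P(x)$ is required to be smooth in $x$. If $\cX=\hat\cS$, the controller must also respect the yaw symmetry. Stability of the gait means stability of the fixed point $x^*$ of the \emph{Poincar\'e map} $P$.
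\end{definition}

This covers smooth state feedbacks that reproduce the gait. It also covers event-based laws, which select a joint trajectory at each impact and follow it by computed torque.

\begin{theorem}\label{thm:real}
A smooth map $P$ from a neighborhood of $x^*$ in $\cX$ to $\cX$, with $P(x^*)=x^*$, agrees near $x^*$ with the Poincar\'e map of a controller if and only if
\begin{equation}\label{eq:identity}
\ell\circ P=\ell^+
\end{equation}
near $x^*$. The controller can be chosen so that every step lasts exactly $T$, and so that any strict torque bound satisfied by the gait is respected.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:ell}. For sufficiency, apply Lemma~\ref{lem:steer}(a) to the pair $(x,P(x))$. If $\cX=\hat\cS$, do this on a local section of $\cS\to\hat\cS$ through $x^*$, and extend by symmetry.
\end{proof}

\begin{definition}
Let $\cM\subset\cX$ be an embedded submanifold containing $x^*$. A controller \emph{enforces} $\cM$ if $P(x)\in\cM$ for all $x$ near $x^*$. We say that $\cM$ \emph{forces stability} if some controller enforces it and the gait is exponentially stable under every controller that does. We call $\cM$ \emph{transversal} if $d\ell$ does not vanish on $T_{x^*}\cM$.
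\end{definition}

Enforcing $\cM$ makes it invariant and also brings nearby states onto it in one step. The second property is included because invariance alone does not control the directions transverse to $\cM$.

\begin{theorem}\label{thm:class}
\begin{enumerate}[(i)]
\item Every transversal submanifold can be enforced. If $\lambda\neq0$, no other submanifold can.
\item If $\cM$ is a transversal curve with tangent vector $v$ at $x^*$, then all controllers that enforce it have the same Poincar\'e map near $x^*$. One eigenvalue of $DP(x^*)$ is
\[
\kappa=\frac{d\ell^+(v)}{d\ell(v)},
\]
and the others are zero.
\item If $\cM$ is transversal and $\dim\cM\ge2$, then some controller enforces $\cM$ and makes $x^*$ unstable, even for the restriction of $P$ to $\cM$.
\end{enumerate}
Consequently, if $\lambda\ne0$, a submanifold forces stability if and only if it is a curve whose tangent vector satisfies $|d\ell^+(v)|<|d\ell(v)|$.
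\end{theorem}

\begin{proof}
Suppose that $\cM$ is transversal. Then it has local coordinates $(\ell,y)$ with $y(x^*)=0$, where $y$ is absent if $\cM$ is a curve. Extend $y$ smoothly to a neighborhood in $\cX$. Let $P(x)$ be the point of $\cM$ with coordinates $(\ell^+(x),2y(x))$. This map fixes $x^*$ and satisfies (\ref{eq:identity}). By Theorem~\ref{thm:real} it is realized by a controller, which enforces $\cM$. If $\dim\cM\ge2$, the relation $y\circ P=2y$ proves (iii).

Conversely, suppose that $\cM$ is enforced. Then $DP(x^*)$ takes values in $T_{x^*}\cM$, and $d\ell\circ DP=d\ell^+$. If $\lambda\neq0$, then $d\ell^+\ne0$ by (\ref{eq:spin}), so $\cM$ is transversal. This proves (i).

If $\cM$ is an enforced transversal curve, (\ref{eq:identity}) gives $P=(\ell|_\cM)^{-1}\circ\ell^+$. Its derivative has rank at most one and maps $v$ to $\kappa v$. This proves (ii). The last statement follows, since a fixed point of a smooth map is exponentially stable exactly when all eigenvalues of the derivative lie inside the unit circle.
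\end{proof}

\begin{corollary}\label{cor:stab}
\begin{enumerate}[(i)]
\item If $|\lambda|<1$, and in particular if $|c-r_F|\le|c|$ at touchdown, then the spin line through $x^*$ forces stability. The gait can then be exponentially stabilized, heading included, with every step lasting $T$ and ending in the nominal configuration with the nominal joint velocities.
\item If $d\ell$ and $d\ell^+$ are linearly independent at $x^*$, some controller returns all nearby states to $x^*$ in two steps. No controller does so in one step.
\item The gait can be exponentially stabilized if and only if $|\lambda|<1$ or $d\ell$ and $d\ell^+$ are linearly independent at $x^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{eq:spin}), the spin line is transversal and has $\kappa=-\lambda$. So (i) follows from Theorems~\ref{thm:real} and \ref{thm:class}, with $\cX=\cS$ for the second sentence.

In case (ii), the hypersurface $\{\ell^+=\ell(x^*)\}$ contains a transversal curve. Enforce this curve. Then $P(P(x))$ lies on it and has $\ell(P(P(x)))=\ell^+(P(x))=\ell(x^*)$, so $P(P(x))=x^*$. A constant map $P$ would contradict (\ref{eq:identity}), because $d\ell^+\ne0$.

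If the two differentials are dependent, (\ref{eq:spin}) gives $d\ell^+=-\lambda\,d\ell$. Every controller then satisfies $d\ell\circ DP=-\lambda\,d\ell$, so $-\lambda$ is an eigenvalue of $DP(x^*)$. This proves (iii).
\end{proof}

\subsection{The 9-DOF 3D Biped}

The four-dimensional submanifold $\MP\subset\hat\cS$ of \cite{source} is defined by fixing, at impact, the roll and pitch of the torso, both knee angles, and the horizontal position of the swing foot relative to the hip in the yawing frame. The rates of these six quantities are set to zero.

\begin{corollary}
Consider a gait of the 9-DOF biped that satisfies (R1) at some configuration and has its touchdown state in $\MP$. Some controller enforces $\MP$ and makes the gait unstable. If $|\lambda|<1$, then $\MP$ contains a curve that forces stability, whether or not the steps are wider than they are long.
\end{corollary}

\begin{proof}
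Adding a multiple of $\xi$ to the velocity changes none of the quantities that define $\MP$. Hence $\MP$ contains the spin line through $x^*$ and is transversal. Apply Theorem~\ref{thm:class}(iii) and Corollary~\ref{cor:stab}(i).
\end{proof}

This does not contradict the simulations in \cite{source}. It shows that for such gaits, stability also depends on what the controller does between impacts.

\subsection{Smooth State Feedback}

The controllers constructed above are event-based, and their torques are only guaranteed to be within $O(|x-x^*|^{1/2})$ of the nominal ones. After an arbitrarily small change of the gait, the curve can instead be made invariant and attractive by a smooth feedback. We combine two familiar devices, an invariant surface built from trajectories \cite{DG} and transverse linearization \cite{MMIT}.

\begin{proposition}
Suppose that the gait is smooth and traces an embedded arc in $T\cQ$. Let $\cM\subset\cS$ be a transversal curve with $0<|\kappa|<1$. Then there are an arbitrarily close gait, with the same $x^*$ and $T$, and a smooth time-invariant state feedback near it, under which $\cM$ is locally invariant and this gait is exponentially stable.
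\end{proposition}

\begin{proof}
Use a family from Lemma~\ref{lem:steer}(b), close enough that its gait is still embedded. Since $\kappa\ne0$, both $\ell$ and $\ell^+$ are local coordinates on $\cM$. For $l$ near $\ell(x^*)$, let $\psi(t,l)$ be the step from $\Delta(x)$ to $x'$, where $x,x'\in\cM$ and $\ell^+(x)=\ell(x')=l$. Let $u(t,l)$ be its torque. Extend these solutions slightly beyond $[0,T]$.

We have $\partial_t\psi\ne0$, $d\ell(\partial_t\psi)=0$ and $d\ell(\partial_l\psi)=1$. So $\psi$ parametrizes an embedded surface near the gait. Choose coordinates $(\tau,\ell,y)$ around it in which $\psi(t,l)=(t,l,0)$. Because the gait meets $\cS$ transversally, we may arrange that $\cS=\{\tau=T\}$ near $x^*$.

Apply the torque $u(\tau,\ell)+\tilde u$. When $\tilde u=0$ the surface $y=0$ is invariant. Hence the linearized equation for $y$ along the gait has the form
\[
\dot y=M(t)y+N(t)\tilde u .
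\]
Differentiate the family of steps with respect to $x'$, keeping $x=x^*$. This produces solutions of the linearized equation from $y(0)=0$ to an arbitrary $y(T)$. The linear system is therefore controllable on $[0,T]$.

Let $\tilde u=K(t)y$ be the smooth optimal feedback for the cost $\int_0^T|\tilde u|^2dt+R|y(T)|^2$. By controllability the optimal cost is at most $C|y(0)|^2$, with $C$ independent of $R$. So the closed-loop transition matrix $\Phi$ satisfies $\|\Phi\|^2\le C/R$.

Now use the state feedback $u(\tau,\ell)+K(\tau)y$. It leaves $\cM=\{y=0\}\cap\cS$ invariant. In the coordinates $(\ell,y)$, the matrix $DP(x^*)$ is block triangular, with diagonal blocks $\kappa$ and $\Phi\,\partial_y(y\circ\Delta)$. For large $R$ all its eigenvalues lie inside the unit circle.
\end{proof}

The surface $y=0$ is a two-dimensional hybrid invariant manifold, as in the planar theory. When $\cM$ is a spin line, its return map is the affine map of Proposition~\ref{prop:spin}.

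\section{Existence of Stable Periodic Gaits}\label{sec:exist}

So far a gait has been given. We now construct gaits through a prescribed touchdown configuration. No bound on the torques is imposed in this section.

\begin{definition}
Let $\cB$ be the open set of permitted shapes for which $r_F\cdot c>0$ and $r\cdot c>0$ for every marker $r$. A configuration is \emph{balanced} if $c$ is vertically above the stance foot.
\end{definition}

Thus a permitted shape belongs to $\cB$ exactly when the robot, balanced on one foot in that shape, touches the ground nowhere else.

Let $\cU$ be the open set of allowed configurations that have $z_F>0$ and satisfy (R2). A \emph{plan} is a smooth curve $\bar q(t)$ in $\cU$ whose center of mass $\bar c(t)$ satisfies $\ddot{\bar c}+ge_3\in\cK$. A plan need not obey (\ref{eq:mom}). The next lemma shows that it is enough to obey (\ref{eq:mom}) on average.

\begin{lemma}\label{lem:plan}
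Let $\bar q$ be a plan on $[0,T]$. Let $x_0,x_1$ be states with configurations $\bar q(0),\bar q(T)$ and center of mass velocities $\dot{\bar c}(0),\dot{\bar c}(T)$. If
\begin{equation}\label{eq:avg}
\sigma(x_1)-\sigma(x_0)=-mg\int_0^T\bar c\times e_3\,dt,
\end{equation}
then there is a solution in $\cU$ from $x_0$ to $x_1$ whose center of mass is $\bar c(t)$. In particular, its ground force lies in $\cK$.
\end{lemma}

\begin{proof}
Put $\bar\sigma(t)=\sigma(x_0)-mg\int_0^t\bar c\times e_3$. Since $(dc,A)$ is onto, there is a smooth vector field $V(t,q)$ on $\cU$ with
\[
dc(V)=\dot{\bar c}(t),\qquad A(V)=\bar\sigma(t).
\]
After adding a field in $\cD$, we may assume that $V(0,\bar q(0))$ and $V(T,\bar q(T))$ are the velocities of $x_0$ and $x_1$. A curve with $\dot q\in V+\cD$ that starts on the plan has $c=\bar c$ and $\sigma=\bar\sigma$. It therefore solves (\ref{eq:mom}).

Fix $t_0$ and a frame $Z_1,Z_2,\dots$ of $\cD$ near $q_0=\bar q(t_0)$. By (\ref{eq:brackets}) this frame is bracket generating on the level set of $c$ through $q_0$. We use the following standard form of the Chow--Rashevskii theorem \cite[Ch.~3]{ABB}: for a bracket-generating family on an $N$-dimensional manifold, there are indices $i_1,\dots,i_N$ and an arbitrarily small $s^*\in\R^N$ at which
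\[
s\mapsto e^{s_NZ_{i_N}}\circ\cdots\circ e^{s_1Z_{i_1}}(q_0)
\]
is a local diffeomorphism. Follow this map by the inverse of the same composition of flows at $s=s^*$, and run each flow with a smooth bump in time. We obtain controls $w_i(\theta,s)$, compactly supported in $0<\theta<1$. Their endpoint is $q_0$ when $s=s^*$, and near $s^*$ it is a local diffeomorphism onto the level set.

Take local coordinates $(c,y)$ on $\cQ$, and consider
\[
\frac{dq}{d\theta}=hV(a+h\theta,q)+\sum_iw_i(\theta,s)Z_i(q),\qquad q(0)=\bar q(a).
\]
The equation $y(q(1))=y(\bar q(a+h))$ holds at $(a,h,s)=(t_0,0,s^*)$, and there its derivative in $s$ is invertible. It can therefore be solved for $s$ whenever $a$ is near $t_0$ and $h>0$ is small. The $c$ coordinates agree automatically. In the time $t=a+h\theta$, this gives a solution in $\cU$ from $\bar q(a)$ to $\bar q(a+h)$, with $\dot q=V$ near both ends.

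By compactness, the construction applies to every interval of a sufficiently fine partition of $[0,T]$. The pieces join smoothly.
\end{proof}

Condition (R2) cannot be expected to hold during a whole step. For the 9-DOF biped, for instance, $\cD$ is three-dimensional, and (R2) requires a $3\times3$ determinant to be nonzero. The following theorem needs (R2) only at the two ends. The robot crosses the shapes where it fails while nearly balanced.

\begin{theorem}\label{thm:exist}
Let $x=(q,\dot q)\in\cS$ satisfy $\ell^+(x)=\ell(x)$. Suppose that the shapes of $x$ and $\Delta(x)$ satisfy (R2) and lie in the same connected component of $\cB$. Then, for every sufficiently small $\eps>0$, the state $(q,\eps\dot q)$ is the touchdown state of a gait.
\end{theorem}

\begin{proof}
The conditions defining $\cS$ are invariant under positive scaling of the velocity, so $(q,\eps\dot q)\in\cS$. Both this state and its image under $\Delta$ have $\ell=\eps\ell(x)$.

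\textit{Step 1.} Join the shape of $\Delta(x)$ to that of $x$ by an analytic path $s(\tau)$, $0\le\tau\le1$, in $\cB$. Such a path is obtained by polynomial approximation in joint angles and quaternions. The Gram determinant in the proof of Proposition~\ref{prop:generic} is analytic and is nonzero at both ends. Hence (R2) fails only at finitely many points $0<\tau_1<\dots<\tau_p<1$. These divide $[0,1]$ into intervals, numbered $0,\dots,p$.

For a fixed shape in $\cB$, consider the upward directions, seen from the torso, for which the markers and the swing foot are above the ground. They form a convex cone that contains $c$. So the corresponding attitudes form a connected set that contains the balanced ones. It follows that all configurations of $\cU$ with shape $s(\tau)$, for $\tau$ in interval $j$, lie in one component $\cU_j$ of $\cU$, and that $\cU_j$ contains balanced configurations.

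\textit{Step 2.} Say that a state \emph{can be stopped} in $\cU_j$ if it is the initial state of a plan in $\cU_j$ that is eventually constant. Say that it \emph{can be started} in $\cU_j$ if it is the final state of a plan in $\cU_j$ that is initially constant. We claim that if $x_0$ can be stopped and $x_1$ can be started in $\cU_j$, and $\ell(x_0)=\ell(x_1)$, then a solution in $\cU$ with ground force in $\cK$ joins $x_0$ to $x_1$.

By tilting a balanced configuration slightly, we find three configurations in $\cU_j$ whose vectors $c\times e_3$ positively span the horizontal plane. Join the two rest configurations by a path in $\cU_j$ that pauses at these three. If the path is traversed slowly, it is a plan, and together with the two given plans it leads from $x_0$ to $x_1$. Lengthening the three pauses adds any desired horizontal vector to the integral in (\ref{eq:avg}). Since $\sigma(x_1)-\sigma(x_0)$ is horizontal, (\ref{eq:avg}) can be met. Lemma~\ref{lem:plan} proves the claim.

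\textit{Step 3.} We now cross $\tau_j$. Solve (\ref{eq:sys}) for $|t|\le2$ with the prescribed shape $s(\tau_j+\eps t)$, taking at $t=0$ a fixed balanced configuration and $\sigma=\eps\ell(x)e_3$. For $\eps=0$ this solution is an equilibrium. Hence for small $\eps>0$ its velocity and acceleration are $O(\eps)$, its configurations are allowed and have $z_F>0$, and its ground force lies in $\cK$.

We keep the part $|t|\le1$. The part $1\le t\le2$ lies in $\cU_j$. Traversing it with a fixed change of time, which starts at unit speed and slows to rest, gives a plan for small $\eps$. So the state at $t=1$ can be stopped in $\cU_j$. In the same way, the state at $t=-1$ can be started in $\cU_{j-1}$.

\textit{Step 4.} Write $\Delta(q,\eps\dot q)=(q_0,\eps v_0)$, so that $dz_F(v_0)>0$. Near $q_0$, the set $z_F>0$ is a half-ball contained in $\cU$. It contains small tilts of $q_0$ toward balance, so it lies in $\cU_0$.

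Since $(dc,A)$ is onto, there is a local solution from $(q_0,\eps v_0)$ with $\ddot c=0$. Follow it for a positive time so short that $z_F$ is positive after the start, and that it ends at $(q',\eps v')$ with $(q',v')$ within $\eps$ of $(q_0,v_0)$ in a fixed chart. Fix a smooth, eventually constant function $\chi\ge0$ on $[0,\infty)$ with $\chi(0)=0$ and $\chi'(0)=1$. For small $\eps$, the curve $q'+\eps\chi(t)v'$ has $z_F\ge z_F(q')>0$ and acceleration $O(\eps)$. It is thus a plan, and $(q',\eps v')$ can be stopped in $\cU_0$.

The same argument in reverse time, using $dz_F(\dot q)<0$, gives a short solution that ends at $(q,\eps\dot q)$ and whose initial state can be started in $\cU_p$.

All the arcs of Steps 3 and 4 have $\ell=\eps\ell(x)$. By Step 2, each can be joined to the next. The result is a step from $\Delta(q,\eps\dot q)$ to $(q,\eps\dot q)$.
\end{proof}

\begin{corollary}
Fix a configuration $q$ with both feet on the ground and both legs nonsingular. For all inertial parameters outside a proper algebraic set, and for every friction cone, the following holds. Suppose that $|c-r_F|\le|c|$, and that the shapes before and after the exchange of legs lie in one component of $\cB$. Then $q$ is the touchdown configuration of an exponentially stabilizable gait if and only if some velocity at $q$ gives a feasible impact.
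\end{corollary}

\begin{proof}
Necessity is part of the definition of a gait. For sufficiency, let $(q,\dot q)\in\cS$. The impulse, and the velocity with which the former stance foot leaves, are determined by $q$ and $\dot r_F$. We may therefore add to $\dot q$ any velocity $X$ with $dr_F(X)=0$ without leaving $\cS$.

By (\ref{eq:ellplus}), the value of $\ell-\ell^+$ on $X$ is
\[
e_3\cdot\big(2A(X)-r_F\times m\,dc(X)\big),
\]
which is linear in the inertial parameters. Since the legs are nonsingular, we can fix an $X$ that keeps both feet still and turns the torso about the vertical through a point of its plane of symmetry. The expression is nonzero when only the torso has mass and its center of mass is that point. It is therefore nonzero outside a hyperplane of parameters, and there we can add a multiple of $X$ to obtain $\ell^+=\ell$.

By Proposition~\ref{prop:generic}, both shapes satisfy (R2) outside a further proper algebraic set. Theorem~\ref{thm:exist} gives a gait. It satisfies (R1) at touchdown, so Corollary~\ref{cor:stab}(i) applies.
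\end{proof}

\section{Conclusion}\label{sec:concl}

Near a gait that satisfies (R1) at one configuration, the vertical angular momentum is the only quantity that a 3D point-foot biped cannot change within a step. With spherical hips this applies to every gait and every mass distribution of our model. When $\lambda\ne0$, the submanifolds of the switching surface that force stability are exactly the curves along which the impact contracts this momentum. The spin line is such a curve whenever the center of mass is at least as close to the landing foot as to the stance foot. For generic inertial parameters, stabilizable gaits exist through a given nonsingular posture of this kind, provided that it admits a feasible impact and passes the balance test.

The stabilization results are local and assume an exact model, and we have not estimated the basins of attraction. The gaits of Section~\ref{sec:exist} respect the friction cone, but they may be slow and may use rapid limb oscillations with large torques. Existence under prescribed torque limits is not settled here.

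\end{document}
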